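# Minimax copula estimation through wavelets at every strong mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations of a strictly stationary sequence in $\mathbb R^d$ with continuous margins, whose α-mixing coefficients are bounded by a sequence $1=a_0\ge a_1\ge\cdots$ tending to zero. We show that, for every such sequence and every $n$, the minimax mean integrated squared error for the copula is
$$\inf_{k\ge1}\Big\{\frac1n\sum_{j<k}a_j+a_k^2\Big\}+\breve a_{\lfloor n/2\rfloor},$$
up to factors depending only on $d$. Here $\breve a$ is the greatest convex minorant of $a$. This order is attained by a rank-based wavelet estimator, in a Haar or boundary-corrected basis with resolution of order at least $\sqrt n$. The estimator does not use $a$, and the copula is arbitrary. At its best resolution, the linear wavelet estimator of Medina, Morettin and Toloi has worst-case error of order $n^{-1}\sum_{j<n}a_j$. This is optimal for polynomial mixing rates, but for other bounds $a$ it can be too large by a factor of order $\sqrt n$.

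*Key words and phrases.* Copula, wavelets, α-mixing, minimax risk, adaptive estimation.

## 1 Introduction

Copulas describe the dependence between financial or actuarial risks separately from their marginal laws. They are often estimated from time series, in which a rare regime may persist for a large part of the sample. It is therefore natural to ask how much accuracy serial dependence costs, and which estimator keeps that cost smallest.

For independent data, wavelet estimators of the copula density were studied by Genest, Masiello and Tribouley (2009) and by Autin, Le Pennec and Tribouley (2010). Medina, Morettin and Toloi (2020) expanded the copula itself. For bivariate copulas in a Besov ball of index $s$, their Theorem 2.1 bounds the mean integrated squared error (MISE) by $Kn^{-(s+2)/(s+4)}$ in the independent case. Their Theorem 2.2 states the bound $Kn^{-1}$ for time series. It requires, in addition, a condition on the joint laws of pairs of observations and a mixing condition that forces $\alpha(j)$ to decay faster than $j^{-2}$.

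Their estimator is a projection of the empirical copula, for which more is known. Segers (2012) and Bücher and Volgushev (2013) proved weak convergence under mild differentiability conditions. Combined with the empirical central limit theorem in Rio (2017, Chapter 7), this covers $\alpha(j)=O(j^{-\tau})$ with $\tau>1$; see also Bücher (2015). For β-mixing of order $j^{-\tau}$ with $\tau<1$, Deb and Mukherjee (2024) bound the expected uniform error of empirical means, over classes of moderate entropy, by $Kn^{-\tau/(1+\tau)}$. Doukhan, Massart and Rio (1994) showed that mixing conditions for partial sums can be sharp. These results concern empirical averages. We know of no earlier determination of the best possible MISE under a general mixing bound.

Here we determine that risk, up to constants depending only on the dimension, for every sample size and every nonincreasing mixing bound tending to zero. Besides the mixing bound, we assume only stationarity and continuous margins. We construct one estimator that attains the risk for all bounds simultaneously, by applying the linear wavelet estimator to a stretch of the series selected from the ranks. We also find the worst-case order of the MISE of the linear estimator. It follows that the rate $n^{-1}$ is attainable exactly when the mixing bound is summable, and that neither the linear estimator nor the empirical copula is minimax in general.

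Section 2 defines the estimators and states the theorems. Section 3 applies them to particular mixing rates, and Section 4 contains closing remarks. The theorems are proved in the Appendix.

## 2 Wavelet estimators

Let $\{X_t,t\in\mathbb Z\}$ be strictly stationary in $\mathbb R^d$, $d\ge2$, with continuous margins $F_1,\dots,F_d$ and copula $C$. We observe $X_1,\dots,X_n$. For $j\ge1$, let
$$\alpha(j)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge j)\}.$$
An *envelope* is a nonincreasing sequence $a=(a_j)_{j\ge0}$ with $a_0=1$ and $a_j\to0$. We write $A_k=\sum_{j=0}^{k-1}a_j$, and denote by $\mathcal P(a)$ the class of processes as above with $\alpha(j)\le a_j$ for all $j\ge1$. With $\|\cdot\|$ the norm of $L^2([0,1]^d)$, put
$$\mathrm{MISE}(\check C)=\mathbb E\|\check C-C\|^2,\qquad \mathcal R_n(a)=\inf_{\check C}\sup_{\mathcal P(a)}\mathrm{MISE}(\check C),$$
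where the infimum is over all estimators based on the sample.

Time intervals are sets of integers, so that $(s,t]=\{s+1,\dots,t\}$. For an interval $J$, let $F_{J,i}$ be the empirical distribution function of $\{X_{t,i},t\in J\}$. The empirical copula of $J$ is
$$\mathbb C_J(u)=\frac1{|J|}\sum_{t\in J}\mathbb I\{F_{J,i}(X_{t,i})\le u_i,\ i=1,\dots,d\}.$$
Ties are allowed. We abbreviate $\mathbb C_{(0,n]}$ to $\mathbb C_n$.

Let $\{\Phi_{l,\mathbf k}\}_{\mathbf k}$ be orthonormal scaling functions of level $l$ on $[0,1]^d$, and let $P_lf=\sum_{\mathbf k}\langle f,\Phi_{l,\mathbf k}\rangle\Phi_{l,\mathbf k}$. We assume the following about the basis.

**(B)** $P_l1=1$, and there is a constant $\kappa$ such that $\|P_lf-f\|\le\kappa2^{-l}$ whenever $f$ is 1-Lipschitz in each variable.

This holds for tensor products of the Haar basis and of the interval bases of Cohen, Daubechies and Vial (1993). Every copula is 1-Lipschitz in each variable, so
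$$\|P_lC-C\|^2\le4\kappa^2/n\qquad\text{if }2^{l+1}\ge\sqrt n.\tag{2.1}$$

### 2.1 The linear estimator

The estimator of Medina, Morettin and Toloi (2020) is $\tilde C_l=P_l\mathbb C_n$. Its worst-case risk will serve as a benchmark.

**Theorem 2.1.** *There are constants $c,K>0$, depending only on $d$, such that the following hold for every envelope $a$ and every $n\ge1$.*

(i) *For every process in $\mathcal P(a)$ and every level $l$,*
$$\mathrm{MISE}(\tilde C_l)\le KA_n/n+\|P_lC-C\|^2.$$

(ii) *Every estimator $\check C$ with $\int\check C=\int\mathbb C_n$ satisfies*
$$\sup_{\mathcal P(a)}\mathrm{MISE}(\check C)\ge cA_n/n.$$

The proof is in the Appendix.

Part (i) is a routine variance bound. With (2.1), it gives the rate $n^{-1}$ for independent data and for summable mixing coefficients. Since $P_l1=1$, part (ii) applies to $\tilde C_l$ at any level, even a data-driven one. It also applies to $\mathbb C_n$ itself, and to estimators obtained by thresholding its detail coefficients.

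### 2.2 Minimax estimation for time series

Let $\breve a$ be the greatest convex sequence lying below $a$. Explicitly,
$$\breve a_h=\inf\Big\{\frac{j\,a_{h-i}+i\,a_{h+j}}{i+j}:\ 0\le i\le h,\ j\ge1\Big\}.\tag{2.2}$$
From now on $h=\lfloor n/2\rfloor$. Define
$$v_n(a)=\inf_{k\ge1}\Big\{\frac{A_k}n+a_k^2\Big\},\qquad r_n(a)=v_n(a)+\breve a_h.\tag{2.3}$$
Note that $r_n(a)\ge1/n$.

We now select an interval $\hat J\subset(0,n]$. If $n<120$, take $\hat J=(0,n]$. Otherwise proceed as follows.

(1) A *size* is a number $w\in\{5,10,20,40,\dots\}$ with $w\le h/12$. A *window* is an interval whose length is a size. Cut a window $W$ into five equal intervals, and call the first, third and fifth its *blocks*. For $f\in L^2([0,1]^d)$, let $\mu_W(f)$ be the median of the three numbers $\|\mathbb C_J-f\|$, where $J$ runs over the blocks of $W$.

(2) For each size $w$, put
$$L_w=(0,w],\quad M_w^-=(h-4w,h-3w],\quad M_w^+=(h+3w,h+4w],\quad R_w=(2h-w,2h].$$
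The set of *basic pairs* is $\mathcal B_w=\{(L_w,R_w),(L_w,M_w^+),(M_w^-,R_w)\}$.

(3) The set $\mathcal T_w$ of *control pairs* consists of the following pairs of windows, where $u,v$ run over the sizes that are at least $w$:

- $(L_u,R_v)$;
- $(L_v,W)$ with $|W|=v$ and $W\subset(h+3v,h+11v]$;
- $(W,R_v)$ with $|W|=v$ and $W\subset(h-11v,h-3v]$.

(4) Define
$$\Lambda(f)=\min_w\max\Big\{\min_{(W,W')\in\mathcal B_w}\big(\mu_W(f)\vee\mu_{W'}(f)\big),\ \max_{(W,W')\in\mathcal T_w}\big(\mu_W(f)\wedge\mu_{W'}(f)\big)\Big\}.$$
Let $\hat J$ minimize $\Lambda(\mathbb C_J)$ over the nonempty intervals $J\subset(0,n]$, with ties broken in a fixed order.

The proposed estimator is
$$\hat C_l=P_l\mathbb C_{\hat J}.$$
It depends only on the ranks and does not involve $a$.

The two windows of a pair are more than half the sample apart, so they are seldom misleading together. The criterion $\Lambda(f)$ is small when $f$ agrees with both windows of some basic pair, and with at least one window of every control pair of that size or larger.

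Medians over blocks go back to Nemirovsky and Yudin (1983). See Hsu and Sabato (2016) for metric spaces and Lerasle and Oliveira (2011) for mixing data. The comparison with all larger sizes is in the spirit of Lepskii (1990). The placement of the windows is what produces the term $\breve a_h$.

**Theorem 2.2.** *There is a constant $K$, depending only on $d$, such that for every envelope $a$, every process in $\mathcal P(a)$, every $n\ge1$ and every level $l$,*
$$\mathrm{MISE}(\hat C_l)\le Kr_n(a)+\|P_lC-C\|^2.$$
*In particular, under* (B), *$\mathrm{MISE}(\hat C_l)\le(K+4\kappa^2)\,r_n(a)$ whenever $2^{l+1}\ge\sqrt n$.*

The matching lower bound needs only the Farlie–Gumbel–Morgenstern copulas
$$D_\theta(u)=u_1\cdots u_d\{1+\theta(1-u_1)(1-u_2)\},\qquad0\le\theta\le1.\tag{2.4}$$

**Theorem 2.3.** *There is a constant $c>0$, depending only on $d$, such that $\mathcal R_n(a)\ge c\,r_n(a)$ for every envelope $a$ and every $n\ge1$. This remains true if the margins are known to be uniform and the copula is known to belong to the family* (2.4).

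Both proofs are in the Appendix.

Taking the Haar basis in Theorem 2.2, we obtain
$$c\,r_n(a)\le\mathcal R_n(a)\le K\,r_n(a),$$
with constants depending only on $d$. The copulas (2.4) are polynomials, so the minimax order is the same on every Besov ball large enough to contain them. On such balls, smoothness may permit a coarser level $l$, but it does not improve the rate.

## 3 Applications

The following elementary bounds are verified at the start of the Appendix:
$$\frac{A_{\lceil\sqrt n\rceil}}{16n}+\frac{a_n}2\le r_n(a)\le10\,\frac{A_n}n,\qquad\frac{A_n}n\le4\sqrt{r_n(a)}.\tag{3.1}$$

### 3.1 Summable and polynomial rates

The first part of (3.1) gives the next result at once.

**Corollary 3.1.** *For a fixed envelope, $\mathcal R_n(a)=O(n^{-1})$ if and only if $\sum_ja_j<\infty$. If $a_j=(j+1)^{-\tau}$, then, as $n\to\infty$,*
$$\mathcal R_n(a)\asymp\begin{cases}n^{-1},&\tau>1,\\ n^{-1}\log n,&\tau=1,\\ n^{-\tau},&0<\tau<1.\end{cases}$$

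For summable and polynomial envelopes, the linear estimator also attains the minimax order. When $\tau<1$ we have $v_n(a)\asymp n^{-2\tau/(1+\tau)}$, the square of the first-moment rate quoted in Section 1. The MISE is then governed by the larger term $\breve a_h$.

### 3.2 Rare but persistent regimes

Let $n$ be even, $2\le m\le n$ and $0<\varepsilon\le1$. Take $a_j=\varepsilon$ for $1\le j<m$, and $a_j=0$ for $j\ge m$. Then
$$v_n(a)=\frac1n+\min\Big\{\varepsilon^2,\frac{\varepsilon(m-1)}n\Big\},\qquad\frac{\varepsilon(m-h)_+}m\le\breve a_h\le\frac{\varepsilon(m-h)_+}{m-1}.$$
The bounds on $\breve a_h$ come from the convex minorant $\varepsilon(1-j/m)_+$ and from the chord joining $(1,\varepsilon)$ to $(m,0)$. Thus, uniformly in $\varepsilon$, $m$ and $n$,
$$\mathcal R_n(a)\asymp\frac1n+\min\Big\{\varepsilon^2,\frac{\varepsilon m}n\Big\}+\varepsilon\Big(\frac mn-\frac12\Big)_+,\qquad\frac{A_n}n\asymp\frac1n+\frac{\varepsilon m}n.$$

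Take $\varepsilon=n^{-1/2}$, $m=n/2$ and $2^{l+1}\ge\sqrt n$. The worst-case MISE is then of order $n^{-1}$ for $\hat C_l$, and of order $n^{-1/2}$ for $\tilde C_l$. By the second part of (3.1) and $r_n(a)\ge1/n$, no envelope gives a ratio of larger order than $\sqrt n$.

Nearly the same gap occurs along a subsequence for one fixed envelope. Let $n_0=2$, choose even integers with $\log n_i\ge n_{i-1}$, and set $a_j=n_i^{-1/2}$ for $n_{i-1}/2\le j<n_i/2$. At $n=n_i$, the choice $k=n_{i-1}/2$ in (2.3) gives $v_n(a)\le n^{-1}\log n$. Also $\breve a_h\le n_{i+1}^{-1/2}\le1/n$. Hence
$$r_n(a)\le\frac{1+\log n}n,\qquad\frac{A_n}n\ge\frac1{2\sqrt n}\qquad(n=n_1,n_2,\dots).$$

## 4 Conclusions

For stationary sequences with continuous margins and a given mixing envelope, the minimax MISE for the copula has the order (2.3), and one rank-based wavelet estimator attains it for all envelopes. The linear estimator pays for the mixing coefficients at all lags below $n$. An optimal estimator pays for the lags below a cut-off, for the square of the coefficient at the cut-off, and for the convex minorant at half the sample size.

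These results concern worst-case orders. The constants in our proofs are large, and we make no claim about numerical performance at moderate sample sizes.

## Appendix

### Preliminaries

The letters $c$ and $K$ denote positive constants that depend only on $d$ and may change from line to line.

Let $k$ be the least positive integer with $k^2\ge nA_k$, and put $\rho=k/n$. Then
$$\sqrt n\le k\le n,\qquad a_k\le\frac{A_k}k\le\rho\le\frac{4A_k}k,\qquad\frac{\rho^2}{16}\le v_n(a)\le2\rho^2.\tag{A.1}$$
The first statement follows from $1\le A_m\le m$. If $k\ge2$, minimality gives $k^2\le4(k-1)^2\le4nA_k$, and $k^2\le 4nA_k$ is trivial if $k=1$. This proves the second statement, and the upper bound on $v_n(a)$ follows. For the lower bound, $A_m/n\ge\rho^2/4$ when $m\ge k$, while for $m<k$,
$$\frac{\rho^2}4\le\frac{A_k}n\le\frac{A_m}n+\rho a_m\le\frac{A_m}n+\frac{\rho^2}8+2a_m^2.$$

The sequence $\breve a$ is nonnegative, convex and tends to zero, so it is nonincreasing. Also $\breve a_0=1$. For $j\ge1$, the sequence $i\mapsto a_{2j}(1-i/(2j))_+$ is a convex minorant of $a$. Therefore
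$$\breve a_j\ge\tfrac12a_{2j},\qquad\sum_{j<m}\breve a_j\ge\tfrac14A_{2m}\ge\tfrac14A_m.\tag{A.2}$$
Now (3.1) follows from (A.1), (A.2), $a_h\le2A_n/n$ and $A_n/n\le A_k/k$.

Put $U_t=(F_1(X_{t,1}),\dots,F_d(X_{t,d}))$ and $H_J(u)=|J|^{-1}\sum_{t\in J}\mathbb I\{U_t\le u\}$. Let $\nu$ be the average of $d+1$ probability measures: the uniform law on $[0,1]^d$ and the uniform laws on the $d$ edges through $(1,\dots,1)$. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

**Lemma A.1.** *Almost surely, for every interval $J$ and every copula $D$,*
$$\|\mathbb C_J-D\|\le3(d+1)\|H_J-D\|_\nu.$$

**Proof.** Let $H_i$ be the $i$th margin of $H_J$. Since $X_{t,i}=F_i^{-1}(U_{t,i})$ almost surely, we have $F_{J,i}(X_{t,i})=H_i(U_{t,i})$ for $t\in J$. Let $Q_i(z)$ be the proportion of $t\in J$ with $H_i(U_{t,i})\le z$. The sets $\{t:H_i(U_{t,i})\le z\}$ and $\{t:U_{t,i}\le z\}$ are nested. Hence
$$|\mathbb C_J(u)-H_J(u)|\le\sum_i|Q_i(u_i)-H_i(u_i)|.$$

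Let $0=z_0<\dots<z_m=1$ be the values of $H_i$, together with zero. Then $Q_i(z)$ is the largest $z_j\le z$, and $|H_i(z)-z|\ge\min_j|z_j-z|$. Consequently
$$\int_0^1(Q_i(z)-z)^2dz=\frac13\sum_j(z_j-z_{j-1})^3\le4\int_0^1(H_i(z)-z)^2dz.$$
It follows that
$$\|\mathbb C_J-D\|\le\|H_J-D\|+3\sum_i\|H_i-\mathrm{id}\|_{L^2[0,1]}.$$
On the $i$th edge, $H_J-D$ equals $H_i-\mathrm{id}$. The Cauchy–Schwarz inequality completes the proof. □

The lower bounds use processes built from random episodes. This is a discrete version of the infinite-server model of long memory; see Cox (1984). Put
$$\lambda_m^*=\tfrac14(\breve a_{m-1}-2\breve a_m+\breve a_{m+1})\ge0,\qquad m\ge1.$$
Summing twice gives
$$\sum_m\lambda_m^*(m-j)_+=\breve a_j/4,\qquad j\ge0.\tag{A.3}$$

Given $0\le\lambda_m\le\lambda^*_m$, place a Poisson($\lambda_m$) number of *episodes* on each interval of length $m$, independently over all intervals. Let $Z_t=1$ if some episode covers $t$, and $Z_t=0$ otherwise. Then
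$$q:=\mathbb P(Z_0=1)=1-\exp\Big(-\sum_mm\lambda_m\Big)\le\frac14.$$
Let $Y_t^{(0)}\sim D_0$ and $Y_t^{(1)}\sim D_1$, $t\in\mathbb Z$, be mutually independent and independent of the episodes.

**Lemma A.2.** *The processes $X_t=Y_t^{(Z_t)}$ and $X_t=Y_t^{(1-Z_t)}$ belong to $\mathcal P(a)$. They have uniform margins, and their copulas are $D_q$ and $D_{1-q}$, respectively.*

**Proof.** Stationarity is clear, and the copulas are as stated because $D_\theta$ is affine in $\theta$. Fix $j\ge1$ and delete all episodes covering both $0$ and $j$. In the modified process, the observations at times $t\le0$ are independent of those at times $t\ge j$. By (A.3), an episode is deleted with probability at most $a_j/4$. Hence $\alpha(j)\le3a_j/4$. □

We write $\Delta=D_1-D_0$. Both $\int\Delta$ and $\|\Delta\|$ are positive and depend only on $d$.

### Proof of Theorem 2.1

Let $e_t=\mathbb I\{U_t\le\cdot\}-C\in L^2(\nu)$, so that $\mathbb Ee_t=0$ and $\|e_t\|_\nu\le1$. For each $u$ we have $|\mathbb Ee_s(u)e_t(u)|\le a_{|s-t|}$. Therefore
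$$\mathbb E\Big\|\sum_{t=1}^me_t\Big\|_\nu^2\le2mA_m.\tag{A.4}$$
By orthogonality, every $f\in L^2([0,1]^d)$ satisfies
$$\|P_lf-C\|^2\le\|f-C\|^2+\|P_lC-C\|^2.\tag{A.5}$$
Part (i) follows from these two bounds and Lemma A.1.

For (ii), take $X_t=Y_t^{(Z_t)}$ with $\lambda=\lambda^*$, and let $\bar Z=n^{-1}\sum_{t=1}^nZ_t$. By (A.3),
$$\mathrm{Cov}(Z_0,Z_j)=e^{-1/2}(e^{\breve a_j/4}-1)\ge\breve a_j/8.$$
Chebyshev's sum inequality and (A.2) give
$$\mathrm{Var}(\bar Z)\ge\frac1{8n^2}\sum_{j<n}(n-j)\breve a_j\ge\frac1{16n}\sum_{j<n}\breve a_j\ge\frac{A_n}{64n}.$$

Given $Z$, the observations are independent and $H_{(0,n]}$ has mean $D_{\bar Z}$. Lemma A.1 thus gives $\mathbb E\|\mathbb C_n-D_{\bar Z}\|^2\le K/n$. If $\int\check C=\int\mathbb C_n$, then
$$|\bar Z-q|\int\Delta\le\|\check C-D_q\|+\|\mathbb C_n-D_{\bar Z}\|.$$
Hence $cA_n/n\le\sup_{\mathcal P(a)}\mathrm{MISE}(\check C)+K/n$. Theorem 2.3, whose proof does not use the present result, gives $1/n\le K\sup_{\mathcal P(a)}\mathrm{MISE}(\check C)$. This proves (ii). □

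### Proof of Theorem 2.2

We use two classical inequalities. The first is a covariance inequality in Hilbert space; see Dehling and Philipp (1982). Let $\xi,\xi'$ take values in the unit ball of a separable real Hilbert space, and let them be measurable with respect to σ-fields whose mixing coefficient is $\alpha$. Then
$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le8\alpha.\tag{A.6}$$
For simple variables, this follows from the scalar bound $4\alpha$ and Grothendieck's inequality, whose constant is less than 2. The general case follows by approximation.

The second is the maximal ergodic inequality (Krengel (1985, Chapter 1)), applied in both time directions. For a stationary sequence $\beta_t\ge0$ and $y>0$,
$$\mathbb P\Big(\sum_{t\in I}\beta_t\ge y|I|\text{ for some interval }I\ni0\Big)\le2\,\mathbb E\beta_0/y.\tag{A.7}$$

**Lemma A.3.** *Suppose that finite intervals of $\mathbb Z$ are marked by a shift-invariant rule, and that whether $I$ is marked depends only on $\{X_t,t\in I\}$. Let $p$ be the probability that $0$ lies in a marked interval. For an integer $b\ge0$, let $G_b$ be the stationary random set of those $t$ for which there are marked intervals*
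$$I\subset(t-12|I|,\,t]\qquad\text{and}\qquad I'\subset(t+b,\,t+b+12|I'|].$$
*Then $\mathbb P(0\in G_b)\le\min\{24p,\ (24p)^2+a_b\}$.*

**Proof.** Take $t=0$. Apply (A.7), with $y=1/12$, to the indicator of the union of the marked intervals. By stationarity, the existence of $I$ and the existence of $I'$ each have probability at most $24p$. The first event depends on times $\le0$ and the second on times $>b$. □

By (A.5) and (A.1), it suffices to prove
$$\mathbb E\|\mathbb C_{\hat J}-C\|^2\le K(\rho^2+\breve a_h).$$
This is trivial for $n<120$, since the left side is at most 1 and $\rho^2\ge1/n$. Assume $n\ge120$.

*Step 1: reduction to $\Lambda(C)$.* For any $f,f'$ and any window $W$, at least two blocks have empirical copula within $\mu_W(f)$ of $f$, and at least two within $\mu_W(f')$ of $f'$. Some block has both properties, so $\|f-f'\|\le\mu_W(f)+\mu_W(f')$.

Let the sizes $w,w'$ attain the minima defining $\Lambda(f)$ and $\Lambda(f')$. By symmetry, assume $w\ge w'$. Some pair in $\mathcal B_w$ has $\mu_W(f)\le\Lambda(f)$ for both of its windows. Since $\mathcal B_w\subset\mathcal T_{w'}$, one of these windows also has $\mu_W(f')\le\Lambda(f')$. Thus
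$$\|f-f'\|\le\Lambda(f)+\Lambda(f').$$

Some block $J$ in the sample satisfies $\|\mathbb C_J-C\|\le\Lambda(C)$. The function $\Lambda$ is 1-Lipschitz, so $\Lambda(\mathbb C_{\hat J})\le\Lambda(\mathbb C_J)\le2\Lambda(C)$. Therefore
$$\|\mathbb C_{\hat J}-C\|\le3\Lambda(C).\tag{A.8}$$

We now bound $\mathbb P(\Lambda(C)>x)$ for $K_1\rho\le x\le1$. Put $y=x/(3d+3)$, let $g_*$ be the least power of two with $yg_*\ge16k$, and set $w_-=5g_*$. Then $w_-\le Kk/x$. Choose $K_1=K_1(d)\ge1$ so large that $w_-\le h/12$, which makes $w_-$ a size. The largest size $w_+$ exceeds $h/24$, so
$$w_-/w_+\le K\rho/x.\tag{A.9}$$

Call an interval $J\subset\mathbb Z$ a *bad block* if its length is a power of two, $|J|\ge g_*$, and $\|\mathbb C_J-C\|>x$. Call a window $W\subset\mathbb Z$ with $|W|\ge w_-$ *bad* if $\mu_W(C)>x$, and *good* otherwise. Let $p_0$ be the probability that $0$ lies in a bad block, and $p$ the probability that it lies in a bad window.

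*Step 2: bad blocks.* We claim that
$$p_0\le K\rho/x.\tag{A.10}$$
As in the martingale method of Gordin (1969), write $e_t=\eta_t+\zeta_t$, where $\eta_t=\mathbb E(e_t\mid X_s,\ s\le t-k)$. Apply (A.6) to $e_t$ and $\eta_t/\|\eta_t\|_\nu$, with $0/0=0$. This gives
$$\mathbb E\|\eta_t\|_\nu\le8a_k\le8\rho.$$
By Lemma A.1, a bad block $J$ satisfies
$$\sum_{t\in J}\|\eta_t\|_\nu>y|J|/2\qquad\text{or}\qquad\Big\|\sum_{t\in J}\zeta_t\Big\|_\nu>y|J|/2.$$
By (A.7), the first alternative holds for some $J\ni0$ with probability at most $K\rho/x$.

For the second alternative, fix a length $g\ge g_*$. Every interval of this length containing $0$ lies in $(-g,g]$. Cut $(-g,g]$ into consecutive groups of $k$ times, followed by a shorter remainder. Let $\Sigma_i$ be the sum of the $\zeta_t$ over the $i$th complete group. By (A.4) and $\|\eta_t\|_\nu\le1$,
$$\mathbb E\|\Sigma_i\|_\nu^2\le4kA_k+16k^2a_k\le20kA_k.$$
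The $\Sigma_i$ with even $i$ are martingale differences, and so are those with odd $i$. By Doob's inequality, $\Gamma=\max_j\|\sum_{i\le j}\Sigma_i\|_\nu$ satisfies $\mathbb E\Gamma^2\le KgA_k$.

Since $\|\zeta_t\|_\nu\le2$, every interval $J\subset(-g,g]$ has $\|\sum_{t\in J}\zeta_t\|_\nu\le2\Gamma+4k$. As $yg\ge16k$, the second alternative forces $\Gamma>yg/8$. This has probability at most $KA_k/(gx^2)$. Summing over the powers of two $g\ge g_*$ gives at most $KA_k/(kx)\le K\rho/x$, which proves (A.10).

*Step 3: bad windows.* Apply Lemma A.3 with the bad blocks marked and $b=k$, and call the resulting set $G'$. A bad window of length $5g$ contains two bad blocks of length $g$, with at least $g$ times between them. If the first ends at $s$, then $s,s+1,\dots,s+g-k$ belong to $G'$. Since $g\ge2k$, the set $G'$ occupies at least one tenth of the window. By (A.7) and (A.10),
$$p\le20\,\mathbb P(0\in G')\le K(p_0^2+a_k)\le K\Big(\frac{\rho^2}{x^2}+\rho\Big).\tag{A.11}$$

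From now on, $G_b$ denotes the set of Lemma A.3 with the bad windows marked. Fix two sizes $w_0,w_1$ with $w_-\le w_0\le w_1$.

*Step 4: control pairs.* Let $E$ be the event that both windows of some pair in $\mathcal T_{w_0}$ are bad. We claim that
$$\mathbb P(E)\le K(p^2+a_{h+w_0}).\tag{A.12}$$

The event that some $L_u$ with $u\ge w_0$ is bad has probability at most $p$, since all these windows contain the time 1. The same bound holds for the windows $R_v$. The two events are separated by at least $2h-2w_+\ge h+w_0$ times. Hence the pairs $(L_u,R_v)$ contribute at most $p^2+a_{h+w_0}$.

Suppose next that, for some $v\ge w_0$, both $L_v$ and a window $W\subset(h+3v,h+11v]$ of length $v$ are bad. Then $(v,2v]\subset G_{h+w_0}$, so this set occupies at least one third of $\{0,\dots,2v\}$. By (A.7), the probability that this happens for some $v$ is at most
$$6\,\mathbb P(0\in G_{h+w_0})\le K(p^2+a_{h+w_0}).$$
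The remaining pairs are handled by the reflection $t\mapsto2h+1-t$, which preserves stationarity, the mixing coefficients and $p$. This proves (A.12).

*Step 5: the remaining event.* Suppose that $\Lambda(C)>x$ and that $E$ does not occur. For every size $w\ge w_0$ we have $\mathcal T_w\subset\mathcal T_{w_0}$, so each pair in $\mathcal B_w$ must contain a bad window. In particular, $L_w$ or $R_w$ is bad. No pair $(L_u,R_v)$ with $u,v\ge w_0$ has two bad windows. Hence, over the sizes $w\ge w_0$, either all $L_w$ are bad and all $R_w$ are good, or the reverse holds. By reflection, it suffices to bound the probability of the first case.

In that case, the basic pair $(M_w^-,R_w)$ shows that $M_w^-$ is bad. The control pairs show that all windows of length $w$ in $(h+3w,h+11w]$ are good. Thus $V_0$ occurs, where $V_t$ is the event that, for every size $w\in[w_0,w_1]$:

- the windows $t+L_w$ and $t+M_w^-$ are bad;
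- all windows of length $w$ in $t+(h+3w,h+11w]$ are good.

Suppose that $V_t$ and $V_{t'}$ both occur, with $0\le t<t'<w_1$ and $t'-t\ge7w_0$. There is then a size $w\in[w_0,w_1]$ with $7w\le t'-t<14w$. For this size,
$$t'+M_w^-\subset t+(h+3w,h+11w],$$
so the same window is both bad and good, which is impossible. Therefore at most $7w_0$ of the events $V_0,\dots,V_{w_1-1}$ occur.

If one of them occurs, there are bad windows of length $w_1$ in $(0,2w_1]$ and in $(h-4w_1,h-2w_1]$. Hence $2w_1\in G_{h-6w_1}$. By stationarity,
$$w_1\mathbb P(V_0)=\mathbb E\sum_{t=0}^{w_1-1}\mathbb I\{V_t\}\le7w_0\,\mathbb P(0\in G_{h-6w_1}).$$
Combining this with Lemma A.3 and (A.12), we obtain
$$\mathbb P(\Lambda(C)>x)\le K\Big\{p^2+a_{h+w_0}+\frac{w_0}{w_1}\min(p,\,a_{h-6w_1})\Big\}.\tag{A.13}$$

*Step 6: choice of $w_0$ and $w_1$.* Fix $0\le i\le h$ and $j\ge1$, and put $\sigma=(ja_{h-i}+ia_{h+j})/(i+j)$. Then
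$$a_{h+j}\le\sigma,\qquad\frac j{i+j}\,a_{h-i}\le\sigma.$$

If $j\le w_-$ or $i\le48j$, then $a_{h+w_-}\le49\sigma$. Take $w_0=w_-$ and $w_1=w_+$. By (A.9), the right side of (A.13) is at most $K(p^2+\sigma+p\rho/x)$.

Otherwise $j>w_-$ and $i>48j$. Since $i\le h$, there are sizes with $j\le w_0<2j$ and $i/24<w_1\le i/12$. They satisfy $w_-\le w_0\le w_1$, and
$$a_{h+w_0}\le\sigma,\qquad\frac{w_0}{w_1}\,a_{h-6w_1}\le\frac{48j}i\,a_{h-i}\le96\sigma.$$
So the same bound holds in this case.

Take the infimum over $i$ and $j$, and use (2.2). Since $\rho\le x\le1$, (A.11) implies $p\le K\rho/x$. Using (A.11) once more,
$$\mathbb P(\Lambda(C)>x)\le K\Big(\breve a_h+\frac{p\rho}x\Big)\le K\Big(\breve a_h+\frac{\rho^3}{x^3}+\frac{\rho^2}x\Big),\qquad K_1\rho\le x\le1.$$
Finally $\Lambda(C)\le1$, so
$$\mathbb E\Lambda(C)^2\le K_1^2\rho^2+K\int_\rho^1\Big(x\breve a_h+\frac{\rho^3}{x^2}+\rho^2\Big)dx\le K(\rho^2+\breve a_h).$$
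Together with (A.8), this proves the theorem. □

### Proof of Theorem 2.3

We use Le Cam's two-point method; see Tsybakov (2009, Chapter 2). The *overlap* of two laws is $\omega(Q,Q')=\int\min(dQ,dQ')$. It satisfies $\omega(Q,Q')\ge\frac12(\int\sqrt{dQ\,dQ'})^2$, and it cannot decrease when the same Markov kernel is applied to both laws.

Suppose two processes have copulas $D_\theta,D_{\theta'}$ and sample laws $Q,Q'$. Every $f$ satisfies $\|f-D_\theta\|^2+\|f-D_{\theta'}\|^2\ge\frac12(\theta-\theta')^2\|\Delta\|^2$. Hence every estimator has, under one of the two processes,
$$\mathrm{MISE}\ge\tfrac14(\theta-\theta')^2\|\Delta\|^2\,\omega(Q,Q').\tag{A.14}$$
We apply this twice to the processes of Lemma A.2. Note that exactly $n+m-1$ intervals of length $m$ meet $(0,n]$.

*The term $v_n(a)$.* Put $b_m=\min(1,m/k)$. Compare the processes $Y_t^{(Z_t)}$ with intensities $\lambda^*_m$ and $\lambda'_m=(1-b_m)\lambda^*_m$. Let $\delta=\sum_mm\lambda_m^*b_m$. We have
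$$\tfrac12m\min(m,k)\le\sum_{j=0}^{k-1}(m-j)_+\le m\min(m,k).$$
Thus (A.2) and (A.3) give $A_k/16\le k\delta\le A_k/2$. By (A.1), the two copula parameters differ by
$$e^{-1/4}(e^\delta-1)\ge\delta/2\ge\rho/128.$$

In both models, the sample is obtained by the same kernel from the Poisson counts on the intervals meeting $(0,n]$. The two laws of these counts have Hellinger affinity $e^{-S/2}$, where
$$S=\sum_m(n+m-1)\big(\sqrt{\lambda_m^*}-\sqrt{\lambda_m'}\big)^2\le\sum_m(n+m)\lambda_m^*b_m^2\le\Big(\frac nk+1\Big)\delta\le\frac{nA_k}{k^2}\le1.$$
The overlap is therefore at least $1/(2e)$. By (A.14) and (A.1),
$$\mathcal R_n(a)\ge c\rho^2\ge\tfrac c2\,v_n(a).\tag{A.15}$$

*The term $\breve a_h$.* Take $\lambda_m=\lambda_m^*\,\mathbb I\{m>h\}$, and compare $Y_t^{(Z_t)}$ with $Y_t^{(1-Z_t)}$. Their parameters $q$ and $1-q$ differ by at least $1/2$. With $\mathbf Z=(Z_1,\dots,Z_n)$, the overlap of the sample laws is at least
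$$\sum_{z\in\{0,1\}^n}\min\{\mathbb P(\mathbf Z=z),\ \mathbb P(\mathbf Z=\mathbf 1-z)\}.\tag{A.16}$$

For $m>h$ we have $n+m-1\le3m$. So the expected number of episodes meeting $(0,n]$ is at most $3/4$. Fix an interval of length $m$ that meets $(0,n]$. With probability at least $\lambda_m/e$, it carries exactly one episode and no other episode meets $(0,n]$. Put $T_t=\sum_{m\ge t}\lambda_m$.

For $h<t<n$, let $z$ consist of $t$ ones followed by $n-t$ zeros. A single episode of length at least $t$ ending at $t$ produces $z$. Since $t\ge n-t$, a single episode of length at least $t$ starting at $t+1$ produces $\mathbf 1-z$. This $z$ thus contributes at least $T_t/e$ to (A.16).

Moreover,
$$\mathbb P(\mathbf Z=\mathbf 0)\ge\frac1e,\qquad\mathbb P(\mathbf Z=\mathbf 1)\ge\frac1e\sum_m\lambda_m(m-n+1)_+=\frac1e\sum_{t\ge n}T_t,$$
and the last sum is at most $1/4$. So $z=\mathbf 1$ contributes at least $e^{-1}\sum_{t\ge n}T_t$. By (A.3), the sum (A.16) is at least
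$$\frac1e\sum_{t>h}T_t=\frac1e\sum_m\lambda_m^*(m-h)_+=\frac{\breve a_h}{4e}.$$
Now (A.14) gives $\mathcal R_n(a)\ge c\,\breve a_h$. Together with (A.15), this proves $\mathcal R_n(a)\ge c\,r_n(a)$. All the processes used have uniform margins and copulas in the family (2.4). □

## References

Autin, F., Le Pennec, E. and Tribouley, K. (2010). Thresholding methods to estimate copula density. *Journal of Multivariate Analysis* **101**, 200–222.

Bücher, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. *Journal of Theoretical Probability* **28**, 1028–1037.

Bücher, A. and Volgushev, S. (2013). Empirical and sequential empirical copula processes under serial dependence. *Journal of Multivariate Analysis* **119**, 61–70.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis* **1**, 54–81.

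Cox, D. R. (1984). Long-range dependence: A review. In *Statistics: An Appraisal*, 55–74. Ames: Iowa State University Press.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: An empirical process approach. arXiv:2401.08978.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *The Annals of Probability* **10**, 689–701.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **30**, 63–82.

Genest, C., Masiello, E. and Tribouley, K. (2009). Estimating copula densities through wavelets. *Insurance: Mathematics and Economics* **44**, 170–181.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Mathematics Doklady* **10**, 1174–1176.

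Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research* **17**(18), 1–40.

Krengel, U. (1985). *Ergodic Theorems*. Berlin: de Gruyter.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35**, 454–466.

Lerasle, M. and Oliveira, R. I. (2011). Robust empirical mean estimators. arXiv:1112.3914.

Medina, F. L., Morettin, P. A. and Toloi, C. M. C. (2020). Copula estimation through wavelets. *Brazilian Journal of Probability and Statistics* **34**, 439–463.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Berlin: Springer.

Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* **18**, 764–782.

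Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.
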